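# Adaptive Censoring for High-Dimensional Regressions: Exact Learning Curves and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares with adaptive censoring (AC-RLS) saves computation by skipping every datum that its current estimate predicts well. The savings are greatest when the number $d$ of retained data is a small multiple of the dimension $p$. This paper asks what the retained data are worth in that regime. For Gaussian regressors and fixed $d/p$, the prediction error is shown to converge to a deterministic curve. The censoring rule enters only through the factor $\kappa$ by which it inflates the mean-square innovation. As censoring becomes heavy and regularization vanishes, the normalized error approaches $\sqrt{d/(d-p)}$ for all but a vanishing fraction of sample sizes $d>p$. This is the square root of its value under uniform sampling, so $d$ retained data are worth $d+\sqrt{d(d-p)}$ random ones. For white regressors and constant $\kappa$, the curve is found in closed form for $d<p$, and censoring is shown to change the exponents of the error peak at $d=p$. The training error jumps at $d=p$ exactly when $\kappa>2$, that is, when more than about 55% of the data are censored.

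## I. Introduction

A least-squares (LS) update costs $\mathcal O(p^2)$ operations, whereas checking how well a datum is predicted costs $\mathcal O(p)$. The AC-RLS algorithm of Berberidis, Kekatos, and Giannakis [1] exploits this gap. It scans $D$ data and updates only on the $d$ whose innovation exceeds a threshold. The output is a regularized LS fit to an unusual sample, in which every datum was chosen because the fit to its predecessors failed on it.

For fixed $p$ and long streams, [1, Prop. 3] places the error of AC-RLS between those of full-data LS and of LS on a uniform subsample. These bounds differ by a factor $D/d$, and their derivation treats the censoring decisions as given. Related work on decentralized RLS [2] and scheduled measurements [3] also keeps $p$ fixed. Yet the synthetic AC-RLS tests in [1] have $p=300$ and $D=10{,}000$, so that 90% censoring leaves about three data per unknown.

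For independent data, the regime $d\asymp p$ is well understood [4], [5]. The prediction error of LS, in units of the noise variance, is $d/(d-p)$, and its pole at $d=p$ is the double-descent peak. High-dimensional analyses of selected data treat selection by a fixed auxiliary model [6]–[8], although [8] argues that the selector should track the learner. Cui and Lu [9] analyze two successive fits, allowing general convex losses and data reuse. Sequential selection for perceptrons has been studied with the methods of statistical physics [10]. In AC-RLS, the selector is refitted on the order of $p$ times. To our knowledge, no rigorous limit was available for LS under such feedback.

The present work derives this limit and draws two conclusions from it. First, heavy censoring replaces the error $d/(d-p)$ by its square root. Even when an unbounded number of data is screened per update, the effective sample size stays below $2d$. Second, censoring changes the transition at $d=p$. It sharpens the peak, and beyond a critical censoring rate it makes the training error discontinuous.

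Section II specifies the model. Section III gives the limiting learning curve, Section IV the square-root law, and Section V the behavior near $d=p$. Section VI concludes, and all proofs are in the Appendix.

*Notation.* Vectors and matrices are boldface, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathbf A+z$ for $\mathbf A+z\mathbf I$. The transpose $^T$ never includes conjugation. The standard Gaussian density and tail are $\phi$ and $Q$. The constant $C$ may change between lines, and $a\asymp b$ means that $a/b$ lies between two positive constants.

## II. Problem Statement and Preliminaries

Independent data arrive according to
$$y=\mathbf x^T\boldsymbol\theta_o+v,\qquad \mathbf x\sim\mathcal N(\mathbf 0,\mathbf R),\quad v\sim\mathcal N(0,\sigma^2),\tag{1}$$
with $v$ independent of $\mathbf x\in\mathbb R^p$. After rescaling $y$, we take $\sigma=1$. The following is assumed throughout.

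**(as1)** For a fixed $c_0>0$, $c_0\mathbf I\preceq\mathbf R\preceq\mathbf I$. As $p\to\infty$, the eigenvalue distribution of $\mathbf R$ converges weakly, and so does the spectral measure of $\mathbf R$ at $\boldsymbol\theta_o$. In particular, $\|\boldsymbol\theta_o\|^2\to r_0<\infty$.

Only retained data are indexed. After $k$ of them, AC-RLS with regularization $\lambda>0$ holds the minimizer $\boldsymbol\theta_k$ of
$$F_k(\boldsymbol\theta):=\frac1p\sum_{i=1}^k(y_i-\mathbf x_i^T\boldsymbol\theta)^2+\lambda\|\boldsymbol\theta\|^2.\tag{2}$$
With $\boldsymbol\zeta_k:=\mathbf R^{1/2}(\boldsymbol\theta_o-\boldsymbol\theta_k)$, its *prediction error* and *training cost* are
$$\rho_k:=1+\|\boldsymbol\zeta_k\|^2,\qquad \ell_k:=F_k(\boldsymbol\theta_k).\tag{3}$$
Given the past, the innovation $e=y-\mathbf x^T\boldsymbol\theta_k$ of a fresh datum is $\mathcal N(0,\rho_k)$.

### A. Censoring Rules

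Let $\xi:=e/\sqrt{\rho_k}$ be the normalized innovation of the next retained datum.

**(as2)** The next retained datum is chosen among fresh data using only their innovations. Given the past,
$$\mathbb E[\xi^2]=\kappa(k/p,\rho_k),\qquad \mathbb E[\xi^4]\le C,\tag{4}$$
where $\kappa$ is a fixed, locally Lipschitz function with values in $[1,\bar\kappa]$.

Uniform sampling has $\kappa=1$. For the other examples, let $K(a):=1+a\phi(a)/Q(a)$. This is the second moment of a standard Gaussian conditioned to exceed $a$ in magnitude, and it satisfies $1+a^2\le K(a)\le2+a^2$.

- **(R1) Fixed threshold.** Retain when $|e|\ge\tau$, as in [1, Alg. 3]. Then $\kappa=K(\tau/\sqrt\rho)$.
- **(R2) Fixed rate.** Retain when $|e|\ge\tau\sqrt{\rho_k}$. This keeps a constant fraction $2Q(\tau)$, which is the aim of the threshold rules in [1, Sec. IV-C]. Then $\kappa=K(\tau)$ is constant.
- **(R3) Largest of $B$.** Retain the datum with the largest $|e|$ in each block of $B$, as in sampled greedy Kaczmarz methods [11]. Again $\kappa$ is constant. It equals $1+2/\pi$ for $B=2$ and $1+2\sqrt3/\pi$ for $B=3$.

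### B. Spectral Preliminaries

Define $\tilde{\mathbf x}_i:=\mathbf R^{-1/2}\mathbf x_i$ and
$$\mathbf A_k:=\lambda\mathbf R^{-1}+\frac1p\sum_{i\le k}\tilde{\mathbf x}_i\tilde{\mathbf x}_i^T,\qquad m_0(z):=\lim_{p\to\infty}\frac1p\operatorname{tr}(\mathbf A_0+z)^{-1}.$$
We use the following form of the Marchenko–Pastur theorem [12], [13]. Let $\mathbf W$ be $k\times p$ with independent standard Gaussian entries, and let $k/p\to t$. Then the eigenvalue distribution of $\mathbf A_0+\mathbf W^T\mathbf W/p$ converges almost surely to a law $\mu_t$. For $z\notin(-\infty,-\lambda]$, its transform $m(t,z):=\int(x+z)^{-1}\mu_t(dx)$ satisfies
$$m=m_0(z+ts),\qquad s:=\frac1{1+m}.\tag{5}$$
The limit law of $\mathbf W^T\mathbf W/p$ alone has an atom $(1-t)_+$ at zero and its remaining mass on $[(1-\sqrt t)^2,(1+\sqrt t)^2]$. For $t>1$, its inverse moment is $1/(t-1)$.

Write $\bar s(t):=s(t,0)$. It follows that $\bar s(t)\to(1-1/t)_+$ as $\lambda\downarrow0$, locally uniformly in $t\ne1$.

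## III. Learning Curve of AC-RLS

The recursion for $\rho_k$ does not close, because it depends on how the error is aligned with the eigenvectors of $\mathbf A_k$. This alignment is recorded by
$$H_k(z):=1+\boldsymbol\zeta_k^T\mathbf A_k(\mathbf A_k+z)^{-1}\boldsymbol\zeta_k,\qquad H_k(0)=\rho_k.\tag{6}$$
Resolvent statistics have been used to close the dynamics of stochastic gradient descent [14]. There the matrix is a fixed covariance, whereas here it is built from the selected data.

**Proposition 1.** *Fix $\lambda>0$ and $T<\infty$, and assume (as1)–(as2). Consider the equation*
$$z\,\partial_tH=s\Big[\partial_z(zH)+(\kappa-1)\frac{H^2}{\rho}\Big]-\kappa\,\bar s\,\rho,\qquad \rho(t):=H(t,0),\tag{7}$$
*with $\kappa=\kappa(t,\rho(t))$ and $H(0,z)=\lim_pH_0(z)$. It has a unique bounded solution on $[0,T]\times\{|z|<\lambda/2\}$ that is analytic in $z$ and has $\rho\ge1$. In probability,*
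$$\max_{k\le Tp}\big(|\rho_k-\rho(k/p)|+|\ell_k-\ell(k/p)|\big)\to0,\qquad \ell(t):=\int_0^t\kappa\,\bar s\,\rho\,du.\tag{8}$$
*Moreover, there are positive measures $\nu_t$ on a common interval $[\lambda,\Lambda]$ such that*
$$H(t,z)=1+\int\frac{x}{x+z}\,\nu_t(dx),\tag{9}$$
*and this extension satisfies (7) for all $z\notin(-\infty,-\lambda]$.*

The coefficient $s$ is the same as for independent data, so censoring leaves the limiting spectrum of $\mathbf A_k$ unchanged. It acts through the quadratic term in (7), which vanishes for uniform sampling.

**Remark 1.** Rule (R2) involves the unknown $\rho_k$. Given the limits in (as1), it can be replaced by offline thresholds $\tau\sqrt{\rho(k/p)}$, where $\rho$ is the curve for constant $\kappa=K(\tau)$. The constant-$\kappa$ solution also solves (7) for these thresholds. By uniqueness, the two rules have the same limit, and the retention probability tends to $2Q(\tau)$. Rule (R3) needs no prior knowledge.

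## IV. Heavy Censoring and the Square-Root Law

Screening more data per update makes $\kappa$ large. In this limit, (7) can be solved explicitly. Let
$$\rho_\star(t):=\sqrt{1+m(t,0)}.$$

**Proposition 2.** *Fix $1<t_1<t_2$ and $\bar\lambda>0$. There is a constant $C$, depending only on $t_1,t_2,\bar\lambda,c_0,r_0$, such that for every $\lambda\in(0,\bar\lambda]$ and every rule obeying (as2) with $\bar\kappa\ge2$,*
$$\int_{t_1}^{t_2}(\kappa-1)\frac{(\rho-\rho_\star)^2}{\rho}\,dt\le C\sqrt{\bar\kappa}\,\log\bar\kappa.\tag{10}$$
*In particular,*
$$\int_{t_1}^{t_2}|\rho-\rho_\star|\,dt\le C\,\frac{\sqrt{\log\kappa}}{\kappa^{1/4}}\qquad\text{for constant }\kappa\ge2,\tag{11}$$
$$\int_{t_1}^{t_2}\Big(1-\frac{\rho_\star}{\rho}\Big)^2dt\le C\,\frac{\log\tau}{\tau}\qquad\text{for (R1) with }\tau\ge2.\tag{12}$$

These bounds are uniform as $\lambda\downarrow0$, and in that limit
$$\rho_\star(d/p)\to\sqrt{\frac{d}{d-p}}$$
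for every covariance and every signal allowed by (as1). Uniform sampling attains the same error with
$$d_{\rm eff}=d+\sqrt{d(d-p)}<2d$$
data. At $d=2p$, for example, heavy censoring lowers the excess error $\rho-1$ from $1$ to $\sqrt2-1$.

The square root has a simple explanation. A retained datum has noise power $1+(\kappa-1)/\rho$, which is the growth rate of $F_k(\boldsymbol\theta_o)$. By (8), the minimum of $F_k$ grows at rate $\kappa\bar s\rho$. For large $\kappa$, the two rates match when $\rho^2=1/\bar s$. This balance holds only on average and would allow $\rho$ to oscillate rapidly. Most of the proof is devoted to excluding persistent oscillations.

**Remark 2.** The limit $\rho_\star$ does not depend on $\boldsymbol\theta_o$, even for $\lambda>0$. Heavy censoring thus removes the bias of ridge regression. Since $\rho_\star$ decreases with $\lambda$, a heavily censored algorithm benefits from stronger regularization.

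## V. The Interpolation Threshold

In this section $\mathbf R=\mathbf I$, $\kappa$ is constant, and $\lambda\downarrow0$ after $p\to\infty$. Limits of $\rho(t)$ and $\ell(t)$ are denoted by $\rho^\circ(t)$ and $\ell^\circ(t)$.

### A. Fewer Data than Unknowns

**Proposition 3.** *Locally uniformly in $t\in[0,1)$, the limits exist, with $\ell^\circ(t)=0$ and*
$$\rho^\circ(t)=\frac{1+r_0}{(1-t)^{\kappa}}\left[\frac{1+r_0(1-t)^{\kappa+1}}{1+r_0}\right]^{\frac{2\kappa}{\kappa+1}}.\tag{13}$$

For $\kappa=1$, this is the known minimum-norm curve $r_0(1-t)+(1-t)^{-1}$ [5]. In general its initial slope is $\kappa(1-r_0)$, so censoring speeds up early learning when the signal is stronger than the noise. It also speeds up the fitting of noise, and the simple pole becomes a singularity of order $\kappa$. With 90% censoring under (R2), that order is about $4.4$.

### B. More Data than Unknowns

For $t>1$, the symbols $\rho^\circ(t)$ and $\ell^\circ(t)$ stand for arbitrary limit points as $\lambda\downarrow0$. The next result holds for all of them, with common constants. For $\kappa>1$, define
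$$f(u):=\frac{\kappa-1}{(1-u)^2\rho^\circ(u)},\qquad \gamma:=\left[\int_0^1\frac{1+u}{1-u}f(u)\,du\right]^{-1},\tag{14}$$
with $1/\infty=0$.

**Proposition 4.** *Let $\kappa>1$.*

*(a) As $t\downarrow1$, $\ell^\circ(t)\to\gamma$. The jump $\gamma$ is positive if and only if $\kappa>2$. For $r_0=0$, it equals $(1-2/\kappa)_+$.*

*(b) The error $\rho^\circ(t)$ is finite for $t>1$, and as $\delta\downarrow0$,*
$$\rho^\circ(1+\delta)\asymp\begin{cases}\delta^{-\kappa},&1<\kappa<2,\\ \delta^{-(4-\kappa)},&2<\kappa<3,\\ \delta^{-1},&\kappa>3.\end{cases}$$

Since $\rho^\circ(t)$ is finite for $t\neq1$, the penalty in (2) vanishes with $\lambda$. Hence $\ell^\circ$ is the residual sum of squares divided by $p$. For independent data it equals $(t-1)_+$, which is continuous. For $\kappa>2$, by contrast, $(1-\delta)p$ retained data are fitted perfectly in the limit, while $(1+\delta)p$ leave a residual of about $\gamma p$, however small $\delta$ is.

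Under (R2), $\kappa=2$ corresponds to $\tau\phi(\tau)=Q(\tau)$. This gives $\tau\approx0.752$, or a censoring rate of about 54.8%. Under (R3), there is no jump for $B=2$ and there is one for $B=3$. Part (b) also shows that moderate censoring can be harmful. In its first two ranges, the error just above $d=p$ exceeds that of uniform sampling by an unbounded factor.

## VI. Concluding Remarks

When $d$ and $p$ are comparable, the learning curve of AC-RLS is determined by the single equation (7). That equation yields a square-root law under heavy censoring, a closed form for $d<p$, and a discontinuous training error for $\kappa>2$.

Several refinements are not proved here. The square-root law is established in an integrated sense rather than at every $t>1$, and its rate is not claimed to be sharp. For $t>1$, all limit points as $\lambda\downarrow0$ are controlled, but they are not shown to coincide. Extensions to non-Gaussian regressors and to the robust rules of [1] also remain open.

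## Appendix

**Lemma 1.** *For $z\notin(-\infty,-\lambda]$, the function $s$ is continuously differentiable in $t$, and*
$$\partial_ts=s\,\partial_zs,\qquad |1-s|\le t^{-1/2}.\tag{15}$$

*Proof.* Differentiating (5) in $z$ gives $(1+ts^2m_0')\,\partial_zm=m_0'$. The bracket cannot vanish, since that would force $m_0'=0$. The function $m$ is continuous in $t$ by eigenvalue interlacing. The implicit function theorem therefore gives $(1+ts^2m_0')\,\partial_tm=s\,m_0'$, which proves the first identity.

For $\operatorname{Im}z>0$, we have $\operatorname{Im}s=-|s|^2\operatorname{Im}m>0$. By Cauchy–Schwarz in (5),
$$|m|^2\le\frac{-\operatorname{Im}m}{\operatorname{Im}(z+ts)}\le\frac1{t|s|^2}.$$
Since $1-s=ms$, the bound follows. It extends to the other $z$ by symmetry and continuity. ∎

Write (7) as $\partial_tH=\Phi_t[H]$. The right-hand side of (7) vanishes at $z=0$, so $\Phi_t$ preserves analyticity. The next lemma uses the standard shrinking-disc argument for abstract Cauchy–Kowalevski problems [15].

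**Lemma 2.** *Let $\mathbb D=\{|z|<r\}$, and let $s$ be any bounded continuous coefficient on $[0,T]\times\mathbb D$ that is analytic in $z$. Let $H^{(n)}$ be uniformly bounded, analytic in $z$, and piecewise continuous in $t$, with $H^{(n)}(t,0)\ge1$. Suppose that, uniformly on compact subsets of $[0,T]\times\mathbb D$,*
$$H^{(n)}(t)=H_{\rm in}+\int_0^t\Phi_u[H^{(n)}(u)]\,du+o(1).$$
*Then (7) has exactly one bounded analytic solution with $\rho\ge1$ and initial value $H_{\rm in}$, and $H^{(n)}$ converges to it uniformly on compact subsets.*

*Proof.* Let $\|\cdot\|_a$ be the supremum over $|z|\le a$. Take $r/2\le a<b<r$ and functions $H,\tilde H$ of this class bounded by $M$. Cauchy's estimate controls $\partial_z$, and the maximum principle controls division by $z$. Hence
$$\|\Phi_t[H]\|_a\le\frac C{b-a},\qquad \|\Phi_t[H]-\Phi_t[\tilde H]\|_a\le\frac{C\|H-\tilde H\|_b}{b-a}.$$
The first bound makes $H^{(n)}$ asymptotically equicontinuous in $t$. By the Montel and Arzelà–Ascoli theorems, every subsequence has a further subsequence that converges. The second bound shows that the limit is a solution.

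For two solutions, iterate the second bound $j$ times, using equally spaced radii between $r/2$ and $3r/4$. This gives
$$\|H(t)-\tilde H(t)\|_{r/2}\le2M\,\frac{(4Cjt/r)^j}{j!},$$
which tends to zero as $j\to\infty$ when $t<r/(4eC)$. For these $t$, the solutions agree on $\mathbb D$ by the identity theorem. Restarting finitely many times covers $[0,T]$. ∎

### Proof of Proposition 1

*Step 1: a priori bounds.* Let $\mathbf u:=(1,\boldsymbol\zeta_k)/\sqrt{\rho_k}$. The rule sees the standard Gaussian vector $(v,\tilde{\mathbf x})$ only through its component along the unit vector $\mathbf u$. On an enlarged probability space, we may therefore write
$$(v_{k+1},\tilde{\mathbf x}_{k+1})=\mathbf g_{k+1}+\delta_{k+1}\mathbf u,\qquad \delta_{k+1}:=\xi-\mathbf u^T\mathbf g_{k+1},\tag{16}$$
where $\mathbf g_{k+1}\sim\mathcal N(\mathbf 0,\mathbf I_{p+1})$ is independent of $\xi$ and of the past. Let $\mathbf W_k$ have as rows the last $p$ coordinates of $\mathbf g_1,\dots,\mathbf g_k$.

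The variables $v_k^2$ and $\delta_k^2$ have bounded conditional means and variances. Thus, with probability tending to one, their sums over $k\le Tp$ are at most $Cp$, and also $\|\mathbf W_k\|\le C\sqrt p$. On this event $\mathcal E$, the matrix of whitened retained regressors is within $C\sqrt p$ of $\mathbf W_k$ in Frobenius norm. Consequently, for a constant $\Lambda$,
$$\lambda\mathbf I\preceq\mathbf A_k\preceq\Lambda\mathbf I,\qquad \|\mathbf A_k-\mathbf A_0-\mathbf W_k^T\mathbf W_k/p\|_F\le C.$$
Furthermore,
$$\lambda\|\boldsymbol\zeta_k\|^2\le\boldsymbol\zeta_k^T\mathbf A_k\boldsymbol\zeta_k=F_k(\boldsymbol\theta_o)-\ell_k\le C,$$
so $\rho_k\le M$ on $\mathcal E$ for a constant $M$.

Let $m_k(z):=p^{-1}\operatorname{tr}(\mathbf A_k+z)^{-1}$ and $|z|\le3\lambda/4$. By the resolvent identity, on $\mathcal E$ this differs by $\mathcal O(p^{-1/2})$ from the same trace for $\mathbf A_0+\mathbf W_k^T\mathbf W_k/p$. Hence $m_k(z)-m(k/p,z)\to0$ in probability. The convergence is uniform in $k$ by interlacing, and in $z$ by equicontinuity. Since both terms are bounded, it also holds in $L^2$.

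*Step 2: one update.* Put
$$G_k(z):=\ell_k+zH_k(z),\qquad \boldsymbol\eta_k(z):=(\mathbf A_k+z)^{-1}\mathbf A_k\boldsymbol\zeta_k.$$
In the variable $\boldsymbol\eta=\mathbf R^{1/2}(\boldsymbol\theta_o-\boldsymbol\theta)$, the cost is $F_k=\ell_k+(\boldsymbol\eta-\boldsymbol\zeta_k)^T\mathbf A_k(\boldsymbol\eta-\boldsymbol\zeta_k)$. For $z>0$, the minimum of $F_k+z(1+\|\boldsymbol\eta\|^2)$ is therefore $G_k(z)$, attained at $\boldsymbol\eta_k(z)$. Adding one squared residual to this quadratic gives
$$G_{k+1}(z)-G_k(z)=\frac1p\,\frac{e_k(z)^2}{1+\alpha_k(z)},\tag{17}$$
where
$$e_k(z):=v_{k+1}+\tilde{\mathbf x}_{k+1}^T\boldsymbol\eta_k(z),\qquad \alpha_k(z):=\tfrac1p\,\tilde{\mathbf x}_{k+1}^T(\mathbf A_k+z)^{-1}\tilde{\mathbf x}_{k+1}.$$
Identity (17) extends analytically to $|z|<\lambda$, where $\alpha_k$ and $m$ have nonnegative real parts.

Note that $G_k'=1+\boldsymbol\eta_k^T\boldsymbol\eta_k$ and $H_k=1+\boldsymbol\zeta_k^T\boldsymbol\eta_k$. The vector in (16) has conditional second-moment matrix $\mathbf I+(\kappa-1)\mathbf u\mathbf u^T$. It follows that
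$$\mathbb E[e_k(z)^2\mid\text{past}]=G_k'(z)+(\kappa-1)\frac{H_k(z)^2}{\rho_k}=:P_k(z).\tag{18}$$

*Step 3: passage to the limit.* Let $|z|\le3\lambda/4$. By (16), $\alpha_k$ is a Gaussian quadratic form with conditional mean $m_k$ and variance $\mathcal O(1/p)$, plus terms of $L^2$ norm $\mathcal O(1/p)$. Therefore
$$\big|(1+\alpha_k)^{-1}-s(k/p,z)\big|\le|\alpha_k-m(k/p,z)|\to0$$
in $L^2$, uniformly in $k$ and $z$. On $\{\rho_k\le M\}$, the conditional fourth moment of $e_k(z)$ is bounded. Define
$$\Delta_k(z):=\sum_{i<k}\mathbf 1_{\{\rho_i\le M\}}\Big[G_{i+1}(z)-G_i(z)-\tfrac1p\,s(i/p,z)P_i(z)\Big].$$
By (17), (18), and Cauchy–Schwarz, $\Delta_k(z)$ is a martingale with variance $\mathcal O(1/p)$ plus terms whose absolute sum has vanishing mean. Doob's inequality gives $\sup_z\mathbb E\max_k|\Delta_k(z)|\to0$.

Now apply Cauchy's formula on $|z|=3\lambda/4$. Both $\Delta_k(0)$ and $(\Delta_k(z)-\Delta_k(0))/z$ tend to zero in probability, uniformly in $k$ and in $|z|\le\lambda/2$. On $\mathcal E$ all indicators equal one, and $H_k(z)=(G_k(z)-G_k(0))/z$. Thus $H_{\lfloor tp\rfloor}$ satisfies the hypothesis of Lemma 2 on events of probability tending to one. This proves existence, uniqueness, and convergence of $\rho_k$. Convergence of $\ell_k$ follows from $\Delta_k(0)\to0$ and $P_k(0)=\kappa\rho_k$.

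Finally, $H_k$ has the form (9), with the spectral measure of $\mathbf A_k$ at $\boldsymbol\zeta_k$. On $\mathcal E$, these measures have bounded mass and live on $[\lambda,\Lambda]$. Weak compactness gives (9). The measure $\nu_t$ is determined by $H(t,\cdot)$ near zero, and is hence weakly continuous in $t$. The time-integrated form of (7) then extends by analytic continuation. ∎

### Proof of Proposition 2

Fix $I=[t_0,t_3]$ with $1<t_0<t_1<t_2<t_3$. Let $\chi:I\to[0,1]$ be smooth, equal to one on $[t_1,t_2]$, and zero at the ends of $I$. Constants below depend only on the quantities listed in the proposition.

Let $\mathcal S$ be the closed sector $|\arg z|\le3\pi/4$. For $t\in I$, the law $\mu_t$ lives on $[(\sqrt{t_0}-1)^2,\infty)$. Together with Lemma 1, this gives
$$|1-s|\le t_0^{-1/2}<1,\qquad |\partial_zs|+|\partial_ts|\le C\qquad\text{on }I\times\mathcal S.\tag{19}$$

*Step 1: the energy balance.* Let $V:=\int x\,\nu_t(dx)$ and $U:=\int x^2\nu_t(dx)$. As $z\to\infty$,
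$$zH=z+V-U/z+\mathcal O(z^{-2}),\qquad s=1-1/z+\mathcal O(z^{-2}).$$
Comparing Laurent coefficients in (7) gives
$$V'=1+\frac{\kappa-1}\rho-\kappa\bar s\rho,\qquad U'=1+\frac{(\kappa-1)(1-2V)}\rho.\tag{20}$$
Hence
$$(U+V^2)'=1+\frac{\kappa-1}\rho+2V-2\kappa\bar s\rho V\le\bar\kappa+1+(U+V^2).$$
Since $V(0)=\lambda r_0$ and $U(0)\le\lambda^2r_0/c_0$, Gronwall's inequality gives $0\le V\le C\sqrt{\bar\kappa}$ on $[0,t_3]$.

Integrating the first equation in (20) now yields $\int_I\rho\,dt\le C\bar\kappa$. By Jensen's inequality,
$$\int_I\log(2\rho)\,dt\le C\log\bar\kappa.\tag{21}$$
The same equation gives $(\kappa-1)(\bar s\rho-1/\rho)\le1-V'$. Multiplying by $\chi$ and integrating by parts,
$$\int_I\chi\,(\kappa-1)\Big(\bar s\rho-\frac1\rho\Big)dt\le C\sqrt{\bar\kappa}.\tag{22}$$

*Step 2: an inequality on the edge of $\mathcal S$.* The next argument tracks the logarithm of an imaginary part, a device suggested by the sum rules of spectral theory [16], [17]. With the principal square root, define
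$$N:=zH,\qquad \omega:=z/\sqrt s,\qquad J:=\sqrt s\,H,$$
so that $N=\omega J$. Let $\arg z=3\pi/4$. By (19), $|\arg\sqrt s|<\pi/4$, and so
$$\operatorname{Re}\omega<0<\operatorname{Im}\omega,\qquad |\omega|+|\partial_t\omega|\le C|z|.$$
From (9),
$$\frac{\operatorname{Im}N}{\operatorname{Im}z}=1+\int\frac{x^2}{|x+z|^2}\,\nu_t(dx)\ge|\partial_zN|.$$
Because $|x+z|\ge x/\sqrt2$ on $\mathcal S$, the function $Y:=\log(\operatorname{Im}N/\operatorname{Im}z)$ lies in $[0,\log(2\rho)]$.

The last term of (7) is real, so taking imaginary parts gives
$$\partial_tY=\frac{\operatorname{Im}(s\,\partial_zN)}{\operatorname{Im}N}+\frac{\kappa-1}\rho\,\frac{\operatorname{Im}(J^2)}{\operatorname{Im}(\omega J)}.$$
The first term has modulus at most $2/\operatorname{Im}z$. For the second, use the identity
$$\operatorname{Im}\omega\,\operatorname{Im}(J^2)-2\operatorname{Im}J\,\operatorname{Im}(\omega J)=-2(\operatorname{Im}J)^2\operatorname{Re}\omega\ge0.$$
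Together these give
$$\frac{2(\kappa-1)}\rho\operatorname{Im}J\le C+\operatorname{Im}\omega\;\partial_tY.$$
Define
$$\Psi(z):=\int_I\chi\,\frac{\kappa-1}\rho\,J(t,z)\,dt.$$
Integrating by parts and using (21), we obtain
$$\operatorname{Im}\Psi(z)\le C(1+|z|\log\bar\kappa)\qquad\text{for }\arg z=3\pi/4.\tag{23}$$

*Step 3: transfer to the positive axis.* The function $\psi(w):=\Psi(w^{3/2})$ is analytic in the right half-plane. It is bounded and continuous on the closure, and real on the positive axis. Integrate $\psi(w)\big[\frac{w}{w^2-a^2}-\frac{w}{w^2-b^2}\big]$ around a large half-disc. For $0<a<b$, the residue theorem gives
$$\psi(b)-\psi(a)=\frac2\pi\int_0^\infty\operatorname{Im}\psi(iy)\Big[\frac y{y^2+a^2}-\frac y{y^2+b^2}\Big]dy.$$
The bracket is positive, has integral $\log(b/a)$, and is at most $b^2/(y(y^2+b^2))$. Its integral against $y^{3/2}$ is thus at most $Cb^{3/2}$. Take $L:=\sqrt{\bar\kappa}$, $b=L^{2/3}$, and $a=1/b$. Then (23) gives
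$$\Psi(L)-\Psi(1/L)\le C\sqrt{\bar\kappa}\log\bar\kappa.$$

On the positive axis, $1\le H\le\rho$ and $m\le1/z$. Using (19) as well,
$$J(t,L)\ge1-1/L,\qquad J(t,1/L)\le\rho\,\big(\sqrt{\bar s}+C/L\big).$$
Therefore
$$\int_I\chi\,(\kappa-1)\Big(\frac1\rho-\sqrt{\bar s}\Big)dt\le C\sqrt{\bar\kappa}\log\bar\kappa.\tag{24}$$

*Step 4: completing the square.* Add (22) to twice (24), and observe that
$$\bar s\rho+\frac1\rho-2\sqrt{\bar s}=\bar s\,\frac{(\rho-\rho_\star)^2}\rho.$$
Since $\bar s$ is bounded below on $I$, (10) follows.

For (11), the inequality $\rho\le2\rho_\star+(\rho-\rho_\star)^2/\rho$ and (10) give $\int_{t_1}^{t_2}\rho\,dt\le C$, and Cauchy–Schwarz finishes the argument. For (12), use $\kappa-1\ge\tau^2/\rho$ and $\bar\kappa=\tau^2+2$. ∎

### Proof of Proposition 3

Differentiate (7) in $z$ at $z=0$ and apply Lemma 1. This gives
$$\rho'=\kappa\rho\,\bar s'/\bar s+2\kappa\bar s\,\partial_zH(t,0).$$
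By (9), $\partial_zH(t,0)\le0$. For constant $\kappa$, it follows that
$$\rho(t)/\bar s(t)^\kappa\ \text{ is nonincreasing on }[0,\infty).\tag{25}$$

Fix $T<1$. By the atom and the spectral gap described in Section II-B, $\lambda\,m(t,\lambda y)\to(1-t)/(1+y)$ as $\lambda\downarrow0$. Hence
$$s(t,\lambda y)/\lambda\to(1+y)/(1-t)$$
uniformly for $t\le T$ and $|y|\le1/2$. By (25), $\rho$ stays bounded on $[0,T]$, and so does $|H(t,\lambda y)|\le2\rho(t)$.

The function $H(t,\lambda y)$ solves (7) in the variable $y$, with coefficient $s(t,\lambda y)/\lambda$ and initial value $1+r_0/(1+y)$. By Lemma 2, it converges to the unique solution for the coefficient $(1+y)/(1-t)$. Substitution shows that $b(t)+a(t)/(1+y)$ is that solution, provided that $b(0)=1$, $a(0)=r_0$, and
$$(1-t)b'=b+\frac{(\kappa-1)b^2}{a+b},\qquad (1-t)a'=-a-\frac{(\kappa-1)a^2}{a+b}.\tag{26}$$
With $q:=r_0(1-t)^{\kappa+1}$, these equations are solved by
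$$b=(1-t)^{-\kappa}\Big(\frac{1+q}{1+r_0}\Big)^{\frac{\kappa-1}{\kappa+1}},\qquad a=qb.$$
The sum $a+b$ is (13). Finally, $\bar s\to0$ uniformly on $[0,T]$, so (8) gives $\ell\to0$. ∎

### Proof of Proposition 4

By (26), the derivative of $1/((1-t)b)$ is $-f(t)$. For $\kappa>1$, this function falls from one to zero on $[0,1)$. Hence $f$ is a probability density. By (13), $f(u)\asymp(1-u)^{\kappa-2}$.

*Step 1: characteristics.* Fix $T>1$. For $\mathbf R=\mathbf I$, (5) reads $1/m=\lambda+z+t/(1+m)$, which has a unique positive root for $z\ge0$. Thus $s(t,z)=\bar s(T)$ along the line $z=\bar s(T)(T-t)$, $0\le t\le T$. Let $h(t)$ be the value of $H$ on this line, and set
$$\mathcal G_T(t):=\ell(t)+\bar s(T)(T-t)h(t).$$
Equations (7) and (8) give
$$(T-t)h'=h+\frac{(\kappa-1)h^2}\rho-\frac{\kappa\rho\,\bar s(t)}{\bar s(T)},\qquad \mathcal G_T'=(\kappa-1)\bar s(T)\frac{h^2}\rho.\tag{27}$$
Since $1\le h\le\rho$,
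$$0\le\mathcal G_T'\le(\kappa-1)\frac{\mathcal G_T-\ell}{T-t}.\tag{28}$$

Fix $t<1$ and let $\lambda\downarrow0$. Then $\bar s(T)\to1-1/T$ and $h(0)\to1$, while $\bar s$ and $\ell$ vanish uniformly on $[0,t]$. By (27) and Proposition 3, the derivative of $1/((T-u)h(u))$ converges uniformly on $[0,t]$ to $-(1-u)^2f(u)/(T-u)^2$. Therefore
$$\mathcal G_T(t)\to\Big(1-\frac1T\Big)\Big[\frac1T-\int_0^t\frac{(1-u)^2}{(T-u)^2}f(u)\,du\Big]^{-1}.$$
By (28),
$$\mathcal G_T(t)\le\mathcal G_T(1)\le\mathcal G_T(t)\Big(\frac{T-t}{T-1}\Big)^{\kappa-1},$$
so we may let $t\uparrow1$ in this limit. Using $\int_0^1f=1$ and $(T-u)^2-T(1-u)^2=(T-1)(T-u^2)$, we find
$$\mathcal G_T(1)\to\Gamma(T):=\Big[\int_0^1\frac{T-u^2}{(T-u)^2}f(u)\,du\Big]^{-1}.\tag{29}$$
The derivative of this kernel in $T$ is $-(T+u-2u^2)/(T-u)^3<0$. By monotone convergence, $\Gamma(T)\downarrow\gamma$ as $T\downarrow1$.

*Step 2: the jump.* Since $\ell(T)=\mathcal G_T(T)\ge\mathcal G_T(1)$, we have $\ell^\circ(T)\ge\Gamma(T)\ge\gamma$ for every $T>1$.

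For an upper bound, put $S:=2T-1$. By (28), on $[1,T]$,
$$\big[(S-t)^{\kappa-1}(\mathcal G_S-\gamma)\big]'\le(\kappa-1)(S-t)^{\kappa-2}(\gamma-\ell)_+.$$
By the lower bound, the right-hand side tends to zero boundedly on $(1,T]$ as $\lambda\downarrow0$. Integrating and using $\ell(T)\le\mathcal G_S(T)$ gives
$$\Gamma(T)-\gamma\le\ell^\circ(T)-\gamma\le2^{\kappa-1}\big[\Gamma(2T-1)-\gamma\big].\tag{30}$$
Hence $\ell^\circ(T)\to\gamma$ as $T\downarrow1$.

The integral in (14) is finite exactly when $\kappa>2$. If also $r_0=0$, then $f(u)=(\kappa-1)(1-u)^{\kappa-2}$ and the integral equals $\kappa/(\kappa-2)$. This proves (a).

*Step 3: the exponents.* Let $T=1+\delta$ with $\delta$ small, and put $w=1-u$. The kernel in (29) is of order $(\delta+w)^{-1}$, and minus its derivative in $T$ is of order $(\delta+w)^{-2}$. For $1<\kappa<2$,
$$\frac1{\Gamma(1+\delta)}\asymp\int_0^1\frac{w^{\kappa-2}}{\delta+w}\,dw\asymp\delta^{\kappa-2}.$$
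For $\kappa>2$, $\Gamma$ stays between positive constants as $\delta\downarrow0$, and so
$$\Gamma'(1+\delta)\asymp\int_0^1\frac{w^{\kappa-2}}{(\delta+w)^2}\,dw.$$
This is of order $\delta^{\kappa-3}$ for $\kappa<3$ and of order one for $\kappa>3$. By (30), in each of the three ranges,
$$\ell^\circ(1+\delta)-\gamma\asymp\delta^\beta,\qquad \beta:=\min\{|\kappa-2|,1\}.\tag{31}$$

It remains to pass from $\ell$ to $\rho$. By (8) and (25), for any $\delta>0$ and $M>1$,
$$\ell(T)-\ell(1+\delta/2)\ge\frac{\kappa\rho(T)}{\bar s(T)^\kappa}\int_{1+\delta/2}^T\bar s^{\,\kappa+1}du,$$
$$\ell(1+M\delta)-\ell(T)\le\frac{\kappa\rho(T)}{\bar s(T)^\kappa}\int_T^{1+M\delta}\bar s^{\,\kappa+1}du.$$
The first inequality and (30) show that $\rho^\circ(T)$ is finite for every $T>1$.

As $\lambda\downarrow0$, $\bar s(u)\to1-1/u$. For fixed $M$ and small $\delta$, both factors multiplying $\rho(T)$ are then of order $\delta^2$. By (31), the first left-hand side is at most $C\delta^\beta$ in the limit. For a sufficiently large fixed $M$, the second is at least a positive multiple of $\delta^\beta$. Hence $\rho^\circ(1+\delta)\asymp\delta^{\beta-2}$, which is (b). ∎
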